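# When Rademacher's Theorem of High Order Has a Converse, and When a Null Set Determines the High-Order Subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $k\ge0$. We prove that every Lebesgue null subset of $R^n$ lies in the set where some $C^{k,1}$ function from $R^n$ to $R^m$ has no derivative of order $k+1$ if and only if $m\ge n$. For functions satisfying a homogeneous linear differential constraint with constant coefficients and constant rank, the same holds with $m$ replaced by the dimension of the kernel of the symbol. As an application, we show that in the unconstrained case a single null set determines all $(k+1)$th order subdifferentials exactly when $m<n$ and $k$ is even. For $m<n$ and every $k$, a single null set suffices for Taylor's formula and for testing positive definiteness.

## 1. Introduction

For real-valued $C^{k,1}$ functions, Luc [1] obtained a Taylor formula and optimality conditions from a subdifferential made of limits of $D^{k+1}f$. He and Zhang [2] treated functions from $R^n$ to $R^m$ and derived sharp Pareto solutions from positive definiteness of this subdifferential. The theory rests on Rademacher's theorem, by which $D^{k+1}f$ exists outside a null set. This raises two questions. Can every null set be contained in the exceptional set? And at how many points must one inspect $D^{k+1}f$ to find the subdifferential? Discarding a null set changes nothing [3], and we ask whether one may discard everything except a fixed null set.

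For $k=0$, the first question has a long history. The answer is positive on the line [4]. Preiss [5] showed that it is negative for $n>m=1$, and Preiss and Speight [6] that it is negative whenever $m<n$. For $m\ge n$, a positive answer follows from results announced by Alberti, Csörnyei, and Preiss [7] and by Csörnyei and Jones; see the accounts in [6, 8]. The version for singular measures was proved in [9, 10]. These results do not decide the case $k\ge1$. There $D^kf$ has at least $n$ components, so [6] does not apply, and the Lipschitz maps of [7] need not be derivatives.

In this paper, we answer both questions for all $n$, $m$, and $k$. We also allow a constraint $\mathcal Lf=0$, where $\mathcal L$ is any homogeneous linear differential operator with constant coefficients whose symbol has a kernel of the same dimension $\kappa$ at all nonzero real frequencies. The unconstrained case is $\mathcal L=0$, $\kappa=m$. We prove the following dichotomy.

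* There is a null set $N\subset R^n$, depending only on $n$, such that if $\kappa<n$, then every $C^{k,1}$ solution of $\mathcal Lf=0$ has a derivative of order $k+1$ at some point of $N$ (Theorem 3).
* If $\kappa\ge n$, then for every null set $E\subset R^n$, some $C^{k,1}$ solution of $\mathcal Lf=0$ has a derivative of order $k+1$ at no point of $E$ (Theorem 10).

For example, divergence-free vector fields ($\kappa=n-1$) fall under the first case. Divergence-free symmetric tensor fields ($\kappa=n(n-1)/2$) fall under the second exactly when $n\ge3$. We then determine which values of the support function of the subdifferential can be found from a null set (Theorem 12).

We claim no priority for the dichotomy when $k=0$ and $\mathcal L=0$, although our proofs use none of the results of [4–10]. From [6] we take the idea of combining a doubling measure with maximization of a Hilbert–Schmidt norm. We carry it out by a martingale argument, with quadratic perturbations in the manner of [11]. The second half starts from a duality argument with a weak type estimate, of the kind known from Uy's theorem [12]. Related ideas for singular measures appear in [10, 13]. The main new step is to iterate the resulting perturbations with bounded derivatives, knowing only that the functionals for which they are unavailable lie in an algebraic hypersurface.

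Section 2 fixes notation. Sections 3 and 4 prove the two halves of the dichotomy. Section 5 applies them to subdifferentials, Taylor's formula, and optimality conditions.

## 2. Preliminaries

Throughout, $n,m\ge1$, $k\ge0$, and $p:=k+1$. Null means Lebesgue null, $B(x,r)$ is an open ball, and $[g]_Q$ is the Lebesgue mean of $g$ over $Q$. The constant $c$ may change from line to line.

Let $\mathcal S$ be the space of symmetric $p$-linear mappings from $(R^n)^p$ to $R^m$, with the Hilbert–Schmidt inner product and open unit ball $\mathbb B$. We write $A(u^p)=A(u,\dots,u)$. For $y\in R^m$ and $\xi\in R^n$, the element $y\otimes\xi^p\in\mathcal S$ is defined by $\langle A,y\otimes\xi^p\rangle=\langle A(\xi^p),y\rangle$ for all $A\in\mathcal S$.

For open $\Omega\subset R^n$, let $C^{k,1}(\Omega)$ consist of the $C^k$ functions $f:\Omega\to R^m$ with $D^kf$ locally Lipschitz. Put $|f|_k(x):=\sum_{i\le k}|D^if(x)|$. We say that $D^pf(x)$ exists if $D^kf$ is Fréchet differentiable at $x$. In that case, the divergence theorem gives
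$$D^pf(x)=\lim_{r\to0}[D^pf]_{B(x,r)}\in\mathcal S.\tag{1}$$
For $E\subset R^n$, define the compact convex, possibly empty, set
$$\partial^p_Ef(x):=\operatorname{co}\{\lim D^pf(x_i):x_i\to x,\ x_i\in E,\ D^pf(x_i)\text{ exists}\}.\tag{2}$$
The choice $E=R^n$ gives the subdifferential $\partial^{k+1}f(x)$ of [1, 2].

Let $\mathcal L=\sum_{|\alpha|=d}L_\alpha\partial^\alpha$, where $d\ge1$ and the $L_\alpha$ are real matrices with $m$ columns, possibly all zero. Put $L(\xi)=\sum L_\alpha\xi^\alpha$. We always assume the constant rank condition
$$\dim\ker L(\xi)=\kappa\quad\text{for all }\xi\in R^n\setminus\{0\}.\tag{3}$$
A function $f$ is *admissible* if $\mathcal Lf=0$ in the sense of distributions.

Let $\Pi(\xi)$ be the orthogonal projection onto $\ker L(\xi)$. There is a homogeneous polynomial $a$, positive off the origin, such that $a\Pi$ has polynomial entries (cf. [14]). Indeed, write $\det(L(\xi)^TL(\xi)-tI)=(-t)^\kappa q_\xi(t)$ and take $a(\xi)=q_\xi(0)$. Then $a(\xi)\Pi(\xi)=q_\xi(L(\xi)^TL(\xi))$.

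A unit vector $\xi$ is a *root* of $\sigma\in\mathcal S$ if $\Pi(\xi)\sigma(\xi^p)=0$. Let $\Sigma$ be the set of all $\sigma$ that have a root. It is a closed cone containing $0$, and $\Sigma=-\Sigma$.

**Lemma 1.** *(a) If $\kappa\ge n$, then some nonzero homogeneous polynomial on $\mathcal S$ vanishes on $\Sigma$.*

*(b) If $\kappa<n$, then $\Sigma$ is the closure of its interior.*

*(c) If $\mathcal L=0$ and $m<n$, then $\Sigma=\mathcal S$ if and only if $k$ is even.*

*Proof.* (a) The forms with a given root make up a subspace of codimension $\kappa$. Hence $\Sigma$ is the projection of a semialgebraic set of dimension $\dim\mathcal S-\kappa+n-1<\dim\mathcal S$. It therefore lies in the zero set of a nonzero polynomial [15, Section 2.8]. Since $\Sigma$ is a cone, the homogeneous parts of this polynomial also vanish on it.

(b) Let $\xi_0$ be a root of $\sigma$. Choose a linear surjection $T:R^n\to\ker L(\xi_0)$ with $T\xi_0=0$, and define $\tau\in\mathcal S$ by $\tau(\xi^p)=\langle\xi_0,\xi\rangle^kT\xi$. For $\xi$ near $\xi_0$, the equation $\Pi(\xi)\sigma'(\xi^p)=0$ is equivalent to $\Pi(\xi_0)\Pi(\xi)\sigma'(\xi^p)=0$, an equation with values in $\ker L(\xi_0)$. For $\sigma'=\sigma+t\tau$ it holds at $\xi_0$, and its derivative in $\xi$ there is $J+tT$, with $J$ independent of $t$. This is surjective for all but finitely many $t$. For those $t$, the implicit function theorem gives $\sigma+t\tau\in\operatorname{int}\Sigma$.

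(c) If $k$ is even, then $\xi\mapsto\sigma(\xi^p)$ is odd, and the Borsuk–Ulam theorem gives a root. If $k$ is odd and $y\ne0$, the form with $\sigma(\xi^p)=|\xi|^py$ has no root. □

## 3. A Null Set Containing Points of High-Order Differentiability

We build $N$ from weights that oscillate in one direction. As in Kahane's construction of singular doubling measures [16], the weights are arranged to agree across the faces of neighboring cubes.

Fix an even function $\chi\in C_c^\infty((-1/4,1/4)^n)$ with $0\le\chi\le1/2$ and $\chi\not\equiv0$. For an integer $i_0\ge2$, put $\lambda_i=2^{i+i_0}$, $\ell_0=1$, and $\ell_{i+1}=\ell_i/\lambda_i^2$. Let $\mathcal Q_i$ be the grid of half-open dyadic cubes of side $\ell_i$. For a unit vector $\xi$ and a point $x$ of the cube $Q\in\mathcal Q_i$ with center $x_Q$, set
$$\varphi_i^\xi(x)=\chi(z)\sin(\lambda_i\langle\xi,z\rangle),\qquad z=(x-x_Q)/\ell_i.$$
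On each $Q'\in\mathcal Q_{i+1}$, let $w_i^\xi$ be the constant $1+[\varphi_i^\xi]_{Q'}$. Then:

* (W1) $1/2\le w_i^\xi\le3/2$, and $[w_i^\xi]_Q=1$ for $Q\in\mathcal Q_i$.
* (W2) $w_i^\xi=1$ within distance $\ell_i/8$ of the faces of the cubes of $\mathcal Q_i$.
* (W3) $|w_i^\xi-1-\varphi_i^\xi|\le c/\lambda_i$.

We have $\sqrt{1+s}\le1+s/2-s^2/16$ for $|s|\le1/2$. Also, $[(\varphi_i^\xi)^2]_Q\to\frac12\int\chi^2$ as $\lambda_i\to\infty$, uniformly in $\xi$. So we can fix $i_0$ and $\theta<1$, depending only on $n$, such that

* (W4) $[(w_i^\xi)^{1/2}]_Q\le\theta$ for all $i$, all $\xi$, and all $Q\in\mathcal Q_i$.

For $j\ge1$, let $\Xi_j$ be a finite $2^{-j}$-net of the unit sphere and put $\beta_j=2^j\#\Xi_j$. Choose integers $0=s_1<s_2<\cdots$ with $\beta_j^{1/2}\theta^{s_{j+1}-s_j}\le2^{-j}$. Define
$$W_j^\xi=\prod_{s_j\le i<s_{j+1}}w_i^\xi,\qquad N_j=\bigcup_{\xi\in\Xi_j}\{W_j^\xi\ge\beta_j\},\qquad N=\limsup_{j\to\infty}N_j.\tag{4}$$
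By (W1) and Markov's inequality, $N_j$ has measure at most $2^{-j}$ in each cube of $\mathcal Q_0$. Thus $N$ is a Borel null set depending only on $n$.

**Lemma 2.** *Let $f$ be admissible and $C^{k,1}$ near the closure of $Q\in\mathcal Q_i$, with $|D^pf|\le1$ a.e. in $Q$. If $\xi$ is a root of $\nu\in\mathcal S$, then*
$$\big|[(w_i^\xi-1)\langle\nu,D^pf\rangle]_Q\big|\le c|\nu|/\lambda_i,$$
*where $c$ depends only on $n,m,k$, and $\mathcal L$.*

*Proof.* Rescale $Q$ to the unit cube centered at $0$, and write $\lambda=\lambda_i$ and $\varphi=\chi\sin(\lambda\langle\xi,\cdot\rangle)$. By (W3), it suffices to estimate $\langle\nu,I\rangle$, where $I=\int\varphi D^pf$.

Suppose that a bounded field $v$ solves a homogeneous equation with real constant coefficients and symbol $M$. Test the equation with $\chi e^{\mathrm i\lambda\langle\xi,\cdot\rangle}$, divide by the highest power of $\mathrm i\lambda$, and take imaginary parts. This gives $M(\xi)\int\varphi v=O(\|v\|_\infty/\lambda)$. We apply it to
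$$\partial_\xi\big(D^pf(u,\cdot)\big)-\partial_u\big(D^pf(\xi,\cdot)\big)=0\quad(u\perp\xi,\ |u|=1),\qquad\mathcal L\big(D^pf(\xi^p)\big)=0.$$
The first equation gives $I(u,\cdot)=O(1/\lambda)$. By symmetry, $I=y\otimes\xi^p+O(1/\lambda)$ with $y=I(\xi^p)$. The second gives $L(\xi)y=O(1/\lambda)$, so $y=\Pi(\xi)y+O(1/\lambda)$, uniformly in $\xi$ by (3). Finally, $\langle\nu,(\Pi(\xi)y)\otimes\xi^p\rangle=0$ because $\xi$ is a root. □

**Theorem 3.** *Let $\kappa<n$, let $\Omega\subset R^n$ be nonempty and open, and let $f\in C^{k,1}(\Omega)$ be admissible. Then $D^{k+1}f$ exists at some point of $N\cap\Omega$. Moreover, for every $\sigma\in\Sigma$,*
$$\sup_{x\in N\cap\Omega}\langle\sigma,D^{k+1}f(x)\rangle=\sup_{x\in\Omega}\langle\sigma,D^{k+1}f(x)\rangle,\tag{5}$$
*where both suprema run over the points at which the derivative exists.*

*Proof.* After localizing and multiplying $f$ by a constant, we may assume that $|D^pf|\le1$. By Lemma 1(b), it suffices to treat $\sigma\in\operatorname{int}\Sigma$. Take $\varepsilon\in(0,1)$ with $B(\sigma,9\varepsilon)\subset\Sigma$, and a cube $Q_0\in\mathcal Q_{s_J}$ whose closure lies in $\Omega$. We shall find $x\in N\cap Q_0$ at which $D^pf$ exists and
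$$\langle\sigma,D^pf(x)\rangle\ge\langle\sigma,[D^pf]_{Q_0}\rangle-8\varepsilon-c2^{-J},\tag{6}$$
with $c$ independent of $\varepsilon$, $J$, and $Q_0$. By (1), the right side of (5) is an essential supremum. So (5) follows from (6) and Lebesgue's differentiation theorem.

*Step 1: a probability measure on $Q_0$.* Let $A_i(x)$ be the mean of $D^pf$ over the cube of $\mathcal Q_i$ containing $x$, and put $X_j=A_{s_j}$ for $j\ge J$. For $l\ge1$, define points $Y_{j,l}$ as follows. Start with $Y_{J,l}=X_J$. If $|X_{j+1}-Y_{j,l}|\ge1/l$, put $Y_{j+1,l}=X_{j+1}$ and $e_{j,l}=1$. Otherwise, put $Y_{j+1,l}=Y_{j,l}$ and $e_{j,l}=0$. Let
$$\Phi_j(A)=\langle\sigma,A\rangle+\varepsilon\Big(2|A|^2-\sum_{l\ge1}2^{-l}|A-Y_{j,l}|^2\Big),\qquad\nu_j=\nabla\Phi_j(X_j).$$
Both $\Phi_j$ and $\nu_j$ are constant on each cube of $\mathcal Q_{s_j}$. We have $|\nu_j-\sigma|\le8\varepsilon$ and $|\Phi_j(X_j)-\langle\sigma,X_j\rangle|\le4\varepsilon$. Since the quadratic part of $\Phi_j$ is $\varepsilon|A|^2$,
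$$\Phi_{j+1}(X_{j+1})-\Phi_j(X_j)\ge\langle\nu_j,X_{j+1}-X_j\rangle+\varepsilon|X_{j+1}-X_j|^2+\varepsilon\sum_l2^{-l}l^{-2}e_{j,l}.\tag{7}$$

As $\nu_j\in\Sigma$, on each cube of $\mathcal Q_{s_j}$ we can choose $\xi_j\in\Xi_j$ within $2^{-j}$ of a root of $\nu_j$. Then $\xi_j$ is a root of
$$\nu_j'=\nu_j-\big(\Pi(\xi_j)\nu_j(\xi_j^p)\big)\otimes\xi_j^p,\qquad\text{and}\qquad|\nu_j'-\nu_j|\le c2^{-j}.$$
For $s_j\le i<s_{j+1}$, put $v_i=w_i^{\xi_j}$ on those cubes of $\mathcal Q_i$ on which
$$\max_{s_j\le t\le i}|A_t-X_j|<j^{-1/2},\tag{8}$$
and put $v_i=1$ on the others.

Let $\mu_i$ be the probability measure on $Q_0$ with density $|Q_0|^{-1}\prod_{s_J\le t<i}v_t$, and let $\mu$ be a weak limit point of $(\mu_i)$. By (W1), all $\mu_t$ with $t\ge i$ agree on the cubes of $\mathcal Q_i$. By (W2), the density of $\mu_t$ is at most $(3/2)^i/|Q_0|$ on the cubes of $\mathcal Q_t$ that touch a face of $\mathcal Q_i$. Letting $t\to\infty$ shows that these faces are $\mu$-null. Hence $\mu$ agrees with $\mu_i$ on $\mathcal Q_i$. Writing $\mathbf E$ for expectation under $\mu$, we get
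$$\mathbf E(A_{i+1}-A_i\mid Q)=[(v_i-1)D^pf]_Q\qquad(Q\in\mathcal Q_i,\ Q\subset Q_0).\tag{9}$$

*Step 2: the means converge.* Apply (9) and Lemma 2 with $\nu_j'$, and sum over $s_j\le i<s_{j+1}$. Since $s_j\ge j-1$,
$$|\mathbf E\langle\nu_j,X_{j+1}-X_j\rangle|\le c2^{-j}+c\sum_{i\ge s_j}\lambda_i^{-1}\le c2^{-j}.$$
Taking expectations in (7) and summing, we obtain
$$\mathbf E\sum_j|X_{j+1}-X_j|^2<\infty,\qquad\mathbf E\sum_je_{j,l}<\infty\quad(l\ge1).\tag{10}$$
So $\mu$-a.e., for every $l$, the sequence $X_j$ eventually stays in a ball of radius $1/l$. It therefore has a limit $X$. The same summation gives
$$\mathbf E\langle\sigma,X\rangle\ge\langle\sigma,X_J\rangle-8\varepsilon-c2^{-J}.\tag{11}$$

Let $I_j$ be the set where (8) fails for some $s_j\le i<s_{j+1}$, and let $\Delta_j=\max_{s_j\le i\le s_{j+1}}|A_i-X_j|$. From the first failure until time $s_{j+1}$, the sequence $A_i$ is a $\mu$-martingale by (9). On $I_j$, the maximum $\Delta_j$ is attained in this period. Doob's inequality gives
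$$j^{-1}\mu(I_j)\le\mathbf E(\Delta_j^21_{I_j})\le4\,\mathbf E|X_{j+1}-X_j|^2.\tag{12}$$
Outside $I_j$, we have $\Delta_j\le j^{-1/2}+|X_{j+1}-X_j|$. By (10) and (12), $\Delta_j\to0$ $\mu$-a.e. Hence $A_i\to X$ $\mu$-a.e.

*Step 3: $\mu(N)=1$.* By (10) and (12), $\sum_jj^{-1}1_{I_j}<\infty$ $\mu$-a.e. Thus $\mu$-almost every point lies outside infinitely many $I_j$. On a cube $Q\in\mathcal Q_{s_j}$, put $W=W_j^{\xi_j}$. Outside $I_j$, the product of the $v_i$ with $s_j\le i<s_{j+1}$ equals $W$. So (W4) gives
$$\frac{\mu(Q\setminus(I_j\cup N_j))}{\mu(Q)}\le[W1_{\{W<\beta_j\}}]_Q\le\beta_j^{1/2}[W^{1/2}]_Q\le2^{-j}.$$
By the Borel–Cantelli lemma, $\mu$-almost every point lies in $I_j\cup N_j$ for all large $j$, and hence in $N$.

*Step 4: $D^pf=X$ $\mu$-a.e.* Put $g_t=\sup_{i\ge t}|A_i-X|$. By Besicovitch's differentiation theorem, $\mu$-almost every $x$ is interior to $Q_0$, satisfies $g_t(x)\to0$, and is a $\mu$-Lebesgue point of $X$ and of every $g_t$. Fix such an $x$. For small $r$, choose $i$ with $\ell_{i+1}\le32r<\ell_i$. Then $\ell_{i+2}/r\to0$ as $r\to0$.

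Let $t_0$ be the first index such that $B(x,2r)$ is not contained in one cube of $\mathcal Q_{t_0}$. On this ball, $v_t$ is constant for $t\le t_0-2$, and $v_t=1$ for $t_0\le t\le i$ by (W2). So at most two factors in the density of $\mu_{i+2}$ are nonconstant there, and this density varies by a factor of at most $9$. For small $r$, the cubes of $\mathcal Q_{i+2}$ meeting $B(x,r)$ lie in $B(x,3r/2)$, and those meeting $B(x,3r/2)$ lie in $B(x,2r)$. Therefore
$$\big[|A_{i+2}-X(x)|\big]_{B(x,r)}\le\frac{9\cdot2^n}{\mu(B(x,3r/2))}\int_{B(x,3r/2)}|A_{i+2}-X(x)|\,d\mu.$$
The upper limit of the right side is at most $9\cdot2^ng_t(x)$ for every $t$, so it is zero. Also, for each $\psi\in C_c^\infty(B(0,1))$,
$$\int\psi(z)(D^pf-A_{i+2})(x+rz)\,dz=O(\ell_{i+2}/r).$$
Hence $D^pf(x+r\,\cdot)\to X(x)$ in distributions on $B(0,1)$.

The maps $z\mapsto(D^kf(x+rz)-D^kf(x))/r$ are uniformly Lipschitz and vanish at $0$. By the Arzelà–Ascoli theorem, they converge uniformly to $z\mapsto X(x)(z,\cdot)$. Thus $D^pf(x)$ exists and equals $X(x)$. Together with Step 3 and (11), this proves (6). □

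## 4. The Converse of Rademacher's Theorem of High Order

We use the periodic Calderón–Zygmund theorem [17, 18]: if a function is smooth and homogeneous of degree zero on $R^n\setminus\{0\}$ and is given the value $0$ at the origin, then the Fourier multiplier that it defines on $\mathbb T^n=R^n/Z^n$ is of weak type $(1,1)$.

**Lemma 4.** *Let $P(\xi)=\sum_{|\alpha|=q}P_\alpha\xi^\alpha$, $q\ge1$, be positive for real $\xi\ne0$. There is a constant $c_P$ with the following property. For every open $G\subset\mathbb T^n$ of measure at most $1/2$, there is a real function $u$ with $\|u\|_{W^{q,\infty}(\mathbb T^n)}\le c_P$ and $P(\partial)u=1$ in $G$.*

*Proof.* Consider the fields $F_\alpha=P_\alpha\rho+\psi_\alpha$, $|\alpha|=q$. Here $\rho\in C_c^\infty(G)$ and $\psi_\alpha\in C^\infty(\mathbb T^n)$ are real, and $\sum\partial^\alpha\psi_\alpha=0$. For $\xi\in Z^n\setminus\{0\}$,
$$\hat\rho(\xi)=\sum_\alpha\frac{\xi^\alpha}{P(\xi)}\hat F_\alpha(\xi).$$
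So $t\,|\{|\rho-\int\rho|\ge t\}|\le c\|F\|_1$ for all $t>0$. Since $\rho$ vanishes on a set of measure at least $1/2$, it follows that $|\int\rho|\le2c\|F\|_1$.

Thus $F\mapsto\int\rho$ is a well-defined bounded linear functional. By the Hahn–Banach theorem, it is represented by a real field $(H_\alpha)$ with $\|H\|_\infty\le2c$. Taking $\psi=0$ gives $\sum P_\alpha H_\alpha=1$ a.e. in $G$. Taking $\rho=0$ and trigonometric $\psi$ gives $\hat H(0)=0$ and $\hat H_\alpha(\xi)=(2\pi\mathrm i\xi)^\alpha u_\xi$ for some numbers $u_\xi$, $\xi\ne0$. These are the Fourier coefficients of a real function $u$ of mean zero with $\partial^\alpha u=H_\alpha$. Poincaré's inequality bounds its lower derivatives. □

A *tolerance* on an open set is a positive continuous function on it.

**Lemma 5.** *Let $\sigma\in\mathcal S\setminus\Sigma$. There is $M\ge1/|\sigma|$ such that the following holds with*
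$$\Gamma=\{A\in\mathcal S:\langle\sigma,A\rangle=1,\ |A|\le M\}.$$
*For every null set $E$, open set $G\subset R^n$, and tolerance $\eta$ on $G$, there are an admissible $h\in C^{k,1}(G)$ and an open set $H$ with $E\cap G\subset H\subset G$ such that*

*(i) $|h|_k\le\eta$ in $G$, and $|D^ph|\le M+\eta$ a.e. in $G$;*

*(ii) $h$ is smooth in $H$, and $\operatorname{dist}(D^ph,\Gamma)\le\eta$ there.*

*Proof.* Put $b(\xi)=a(\xi)\Pi(\xi)\sigma(\xi^p)$ and
$$P(\xi)=\langle\sigma(\xi^p),b(\xi)\rangle=a(\xi)|\Pi(\xi)\sigma(\xi^p)|^2.$$
Then $P$ satisfies the hypothesis of Lemma 4 with some degree $q$, and $b$ is a homogeneous polynomial map of degree $q-p$. For scalar $u$, the function $b(\partial)u$ is admissible and $\langle\sigma,D^pb(\partial)u\rangle=P(\partial)u$. Choose $M\ge1/|\sigma|$ so that $|D^pb(\partial)u|\le M$ whenever the derivatives of $u$ of order $q$ are bounded by $c_P$.

For $t\ge1$, the image of $tE$ in $\mathbb T^n$ lies in an open set of measure at most $1/2$. Take $u$ from Lemma 4 for this set, and put $u_t(x)=t^{-q}u(tx)$. The derivatives of $u_t$ of order less than $q$ are bounded by $c_P/t$. We have $P(\partial)u_t=1$ on an open set $H_t\supset E$. By elliptic regularity, $u_t$ is smooth in $H_t$, and $D^pb(\partial)u_t\in\Gamma$ there.

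Let $(\zeta_s)_{s\ge1}$ be a smooth locally finite partition of unity on $G$ with compact supports. Set
$$h=b(\partial)\sum_s\zeta_su_{t_s},\qquad H=G\setminus\bigcup_s(\operatorname{supp}\zeta_s\setminus H_{t_s}).$$
The set $H$ is open by local finiteness. For $t_s$ large, the $s$th term contributes at most $2^{-s}\eta$ both to $|h|_k$ and to $|D^ph-\sum_s\zeta_sD^pb(\partial)u_{t_s}|$. Since $\Gamma$ is convex, (i) and (ii) follow. □

From now until the end of the proof of Theorem 10, we assume $\kappa\ge n$ and fix a null set $E$. Lemma 5 moves the $p$th derivative near $E$, but prescribes only one linear functional of the displacement. We need infinitely many moves, with derivatives that stay bounded and do not converge. The next definition records where this could be obstructed.

**Definition 6.** A *region* is a nonempty bounded open convex set $U\subset\mathcal S$. Put $U^*=\{A:\operatorname{dist}(A,U)\le\operatorname{diam}U\}$. A *$U$-pair* $(f,G)$ consists of an open set $G\subset R^n$ and a smooth function $f:G\to R^m$, not necessarily admissible, with $D^pf(G)\subset U$. A *$U$-modification* of $(f,G)$ with tolerance $\eta$ is a pair $(g,H)$, with $g\in C^{k,1}(G)$ and $H\subset G$ open, such that:

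* (M1) $g-f$ is admissible and $|g-f|_k\le\eta$ in $G$.
* (M2) $D^pg\in U^*$ a.e. in $G$.
* (M3) $(g|_H,H)$ is a $U$-pair.
* (M4) $D^pg$ exists at no point of $(E\cap G)\setminus H$.

A set $V\subset\mathcal S$ is *$U$-avoidable* if every $U$-pair has, for every tolerance, a $U$-modification $(g,H)$ with $D^pg(H)\cap V=\emptyset$. Let $T(U)$ be the set of points of $\mathcal S$ that have no $U$-avoidable neighborhood.

The set $T(U)$ is closed and lies in $\overline U$. Adding polynomials to the functions and multiplying them by constants shows that
$$T(A+tU)=A+tT(U)\qquad(A\in\mathcal S,\ t>0).\tag{13}$$

We shall paste modifications together. For open $O$, put $r_O=\min\{1,\operatorname{dist}(\cdot,R^n\setminus O)\}$. Let $h\in C^{k,1}(O)$ be admissible, with $D^ph$ bounded and $|h|_k\le r_O^{d+1}$. Since $d+1\ge2$, its extension by zero is $C^{k,1}$ and has $D^ph=0$ at every point outside $O$.

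The extension is also admissible. To see this, split a test function using a cutoff that is $0$ on $\{r_O\le t\}$, is $1$ on $\{r_O\ge3t\}$, and has $j$th derivatives $O(t^{-j})$. One part contributes nothing to $\mathcal Lh$, and the other contributes $O(t^{d+1}t^{-d})$, which tends to zero with $t$.

Consequently, let $(g,H)$ be a $U$-modification of $(f,G)$, and let $H$ be a disjoint union of open sets $O$. We may apply a further $U$-modification on each $O$, with tolerance at most $r_O^{d+1}$. The result is again a $U$-modification of $(f,G)$, and the tolerances add.

The next lemma allows different moves to be made in different places. Removal of the boundaries of small cells is also used in [19].

**Lemma 7.** *Let $(f,G)$ be a $U$-pair and $\mathcal V$ an open cover of $U$. For every tolerance, there is a $U$-modification $(g,H)$ such that $H$ is a disjoint union of open cubes, each mapped by $D^pg$ into one member of $\mathcal V$.*

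*Proof.* Write $G$ as a locally finite union of closed cubes $Q$ with disjoint interiors, such that $D^pf(Q)\subset U\cap V_Q$ for some $V_Q\in\mathcal V$. Since $\kappa\ge1$, applying $(a\Pi)(\partial)$ to a suitable test function gives a nonzero admissible $\phi\in C_c^\infty((0,1)^n,R^m)$. Let $S=x_S+[0,\ell_S]^n$ run through a Whitney decomposition of $\operatorname{int}Q$, and set
$$h_Q(x)=\sum_S\ell_S^p\,\phi\big((x-x_S)/\ell_S\big).$$
The summands have disjoint supports. So $h_Q$ is admissible and $C^{k,1}$ on $R^n$, smooth in $\operatorname{int}Q$, and zero elsewhere. Put $g=f+\sum_Q\varepsilon_Qh_Q$ and $H=\bigcup_Q\operatorname{int}Q$. For small $\varepsilon_Q>0$, conditions (M1)–(M3) hold and $D^pg(\operatorname{int}Q)\subset V_Q$.

Let $x\in\partial Q$. There are arbitrarily small Whitney cubes $S\subset Q$ with $\operatorname{dist}(x,S)\le c\ell_S$. If $D^pg(x)$ existed, then $D^k(g-f)$ would differ from an affine map by $o(\ell_S)$ on these cubes. After rescaling, $D^k\phi$ would be affine on $(0,1)^n$. This is impossible for a nonzero function of compact support, which proves (M4). □

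**Proposition 8.** *Every closed set $F\subset\mathcal S$ disjoint from $T(U)$ is $U$-avoidable.*

*Proof.* Cover $F$ by open $U$-avoidable sets $V_1,V_2,\dots$, each listed infinitely often. Let $(f,G)$ be a $U$-pair and $\eta$ a tolerance. Starting from $f_0=f$ and $G_0=G$, we construct $f_j\in C^{k,1}(G)$ and decreasing open sets $G_j$ such that $(f_j|_{G_j},G_j)$ is a $U$-pair.

Given $f_j$ and $G_j$, let $\rho_j(x)$ be the largest $r\in[0,2^{-j}]$ such that $B(x,r)\subset G_j$ and $D^pf_j$ oscillates by at most $2^{-j}$ on $B(x,r)$ (cf. [8, Lemma 2.3]). This function is $1$-Lipschitz, positive on $G_j$, and at most $r_{G_j}$. We obtain $f_{j+1}$ by modifying $f_j$ on $G_j$ with tolerance
$$2^{-j-1}\min\{\eta,\rho_0^{d+1},\dots,\rho_j^{d+1}\},$$
in one of two ways.

* If $j$ is even, apply Lemma 7 to a cover by balls of diameter $2^{-j}$. Let $G_{j+1}$ be the union of the resulting cubes whose image under $D^pf_{j+1}$ meets $F$. Set the other cubes aside.
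* If $j=2s-1$, take a modification avoiding $V_s$, and let $G_{j+1}$ be its open set.

The $f_j$ converge locally in $C^k$ to a function $g$ satisfying (M1). Condition (M2) passes to the limit because $U^*$ is compact and convex. Let $H$ be the union of all cubes set aside. No later step changes the function on such a cube, so (M3) holds and $D^pg(H)\cap F=\emptyset$. Moreover,
$$|D^k(g-f_j)|\le\rho_j^2\quad\text{in }G.\tag{14}$$

It remains to check (M4). Let $x\in(E\cap G)\setminus H$. If $x\in G_{j-1}\setminus G_j$, then $D^pf_j(x)$ does not exist. As $\rho_j(y)\le|y-x|$, (14) shows that $D^pg(x)$ does not exist either.

Suppose that $x\in\bigcap_jG_j$ and that $A=D^pg(x)$ exists. Put $r=\rho_j(x)$. On $B(x,r)$, we have $|D^k(g-f_j)|\le4r^2$, and $D^kf_j$ differs from its linearization at $x$ by at most $2^{-j}r$. Hence $D^pf_j(x)\to A$. The even steps give $A\in F$. Thus $A$ lies in one of the open sets $V_s$. The odd steps place $D^pf_j(x)$ outside that set infinitely often, a contradiction. □

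**Proposition 9.** *(a) If a region $U$ is the union of a family of regions $U_\alpha$, then $T(U)\subset\operatorname{cl}\bigcup_\alpha T(U_\alpha)$.*

*(b) $T(U)\cap U=\emptyset$ for every region $U$.*

*(c) $T(\mathbb B)\subset\Sigma$.*

*Proof.* (a) A point outside this closure is the center of a closed ball $F$ that misses every $T(U_\alpha)$. Given a $U$-pair, apply Lemma 7 to the cover $(U_\alpha)$. Each resulting cube carries a $U_\alpha$-pair for some $\alpha$, and Proposition 8 gives a $U_\alpha$-modification of it avoiding $F$. Since $U_\alpha^*\subset U^*$, these are $U$-modifications. Pasting them shows that $F$ is $U$-avoidable.

(b), (c) Let $\sigma\notin\Sigma$, and take $M$ and $\Gamma$ from Lemma 5. We claim that $A\notin T(U)$ if, for some $t>0$,
$$A+t\Gamma\subset U,\qquad tM<\operatorname{diam}U.\tag{15}$$
The compact set $A+t\Gamma$ does not contain $A$. Choose $\delta>0$ so that its $3\delta$-neighborhood lies in $U\setminus B(A,\delta)$ and $tM+\delta\le\operatorname{diam}U$. Apply Lemma 7 to the cover formed by $B(A,2\delta)$ and the complement of $\overline{B(A,\delta)}$. On each cube mapped into $B(A,2\delta)$, add $th$, where $h$ comes from Lemma 5 with a sufficiently small tolerance not exceeding $\delta/t$. Replace that cube by the open set $H$ of the lemma. This gives a $U$-modification avoiding $B(A,\delta)$, which proves the claim.

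By Lemma 1(a), some $\sigma\notin\Sigma$ exists. If $A\in U$, then (15) holds for small $t$, which gives (b).

For (c), it remains to consider $A\notin\Sigma$ with $|A|=1$. Take $\sigma=-A$. For $A'\in\Gamma$ and small $t$, we have $|A+tA'|^2\le1-2t+t^2M^2<1$. So (15) holds with $U=\mathbb B$. □

**Theorem 10.** *Let $\kappa\ge n$ and let $E\subset R^n$ be null. There is an admissible $f\in C^{k,1}(R^n)$, with $D^kf$ globally Lipschitz, such that $D^{k+1}f$ exists at no point of $E$.*

*Proof.* It suffices to prove that $T_0:=T(\mathbb B)$ is empty. Then $\mathcal S$ is $\mathbb B$-avoidable by Proposition 8. A modification of $(0,R^n)$ avoiding $\mathcal S$ has $H=\emptyset$, so (M1), (M2), and (M4) give the theorem.

Suppose that $T_0\ne\emptyset$. By Proposition 9, it is a compact set of unit vectors contained in $\Sigma$. By Lemma 1(a), there is a nonzero homogeneous polynomial $P$ on $\mathcal S$ vanishing on $T_0$. Choose one of least degree $e\ge1$. We shall show that $\nabla P=0$ on $T_0$. This contradicts minimality, since some partial derivative of $P$ is a nonzero homogeneous polynomial of degree $e-1$.

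Put $g(\nu)=P(\nu)/|\nu|^{e-1}$ and $g(0)=0$. Then $g$ is positively homogeneous of degree one and smooth off the origin. On $T_0$, we have $g=0$ and $\nabla g=\nabla P$. The Hessian of $g$ annihilates the radial direction, and the Hessian of $|\nu|$ is positive definite on its orthogonal complement. So we can fix $\Lambda>2$ such that both functions $(\Lambda-2)|\nu|\pm g(\nu)$ are convex. For $|\delta|\le1$, let
$$h_\delta(\nu)=\Lambda|\nu|+\big|g(\nu)-\delta|\nu|\big|-|\delta||\nu|=\max_\pm\big\{(\Lambda\mp\delta-|\delta|)|\nu|\pm g(\nu)\big\}.$$
This is the support function of a nonempty compact convex set $Z_\delta\subset\mathcal S$. From $h_0-2|\delta||\cdot|\le h_\delta\le h_0$, we get
$$Z_\delta\subset Z_0\subset Z_\delta+2|\delta|\overline{\mathbb B}.\tag{16}$$
If $\delta\ne0$ and $\nu\in T_0$, then $h_\delta=\Lambda|\cdot|-(\operatorname{sgn}\delta)g$ near $\nu$. So the unique maximizer of $\langle\nu,\cdot\rangle$ on $Z_\delta$ is
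$$z_+(\nu)=\Lambda\nu-\nabla P(\nu)\ \text{ if }\delta>0,\qquad z_-(\nu)=\Lambda\nu+\nabla P(\nu)\ \text{ if }\delta<0.$$
In particular, $z_\pm(\nu)\in Z_0$.

Fix $\gamma>0$ and put $U_\delta=\gamma Z_\delta+\mathbb B$. This region is a union of translates of $\mathbb B$. By (13) and Proposition 9(a), each $A\in T(U_\delta)$ has the form $\gamma z+\nu$ with $z\in Z_\delta$ and $\nu\in T_0$. By Proposition 9(b), $A\notin U_\delta$, so $\gamma z$ is the point of $\gamma Z_\delta$ nearest to $A$. Hence $z$ maximizes $\langle\nu,\cdot\rangle$ on $Z_\delta$. It follows that
$$T(U_\delta)\subset K_\pm:=\{\gamma z_\pm(\nu)+\nu:\nu\in T_0\}\qquad\text{for }\pm\delta>0.$$
The sets $K_\pm$ are compact and do not depend on $|\delta|$.

By (16), $U_0$ is the union of the $U_\delta$ with $\delta>0$, and it is also the union of those with $\delta<0$. Applying Proposition 9(a) to both unions gives $T(U_0)\subset K_+\cap K_-$. Thus each $A\in T(U_0)$ can be written as
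$$A=\gamma z_+(\nu)+\nu=\gamma z_-(\nu')+\nu',\qquad\nu,\nu'\in T_0.$$
Since $A\notin U_0$, both $\gamma z_+(\nu)$ and $\gamma z_-(\nu')$ are nearest to $A$ in the convex set $\gamma Z_0$, so they coincide. Therefore $\nu=\nu'$, $\nabla P(\nu)=0$, and $A=(1+\gamma\Lambda)\nu$. As $P$ is homogeneous, we have proved
$$T(\gamma Z_0+\mathbb B)\subset\{\nabla P=0\}\qquad\text{for all }\gamma>0.\tag{17}$$

Finally, let $r_0=\max_{z\in Z_0}|z|$. The regions $(1+\gamma r_0)^{-1}(\gamma Z_0+\mathbb B)$, $\gamma>0$, lie in $\mathbb B$ and cover it. The set $\{\nabla P=0\}$ is closed and invariant under positive dilations. So (13), (17), and Proposition 9(a) give $T_0\subset\{\nabla P=0\}$, as required. □

**Corollary 11.** *Let $\kappa\ge1$ and $s\ge1$.*

*(a) If $s\kappa<n$, then any $s$ admissible functions in $C^{k,1}(R^n)$ have derivatives of order $k+1$ at a common point of $N$. If $s\kappa\ge n$, no null set has this property.*

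*(b) For every Radon measure $\mu$ singular with respect to Lebesgue measure, there is an admissible $f\in C^{k,1}(R^n)$ such that $D^{k+1}f$ fails to exist $\mu$-a.e.*

*Proof.* For (a), apply Theorems 3 and 10 to the direct sum of $s$ copies of $\mathcal L$.

For (b), we use random combinations, as in [9]. Let $E$ be a Borel null set carrying $\mu$. By (a), there are admissible $f_1,\dots,f_n$ whose derivatives of order $p$ do not all exist at any point of $E$. For each $x\in E$, the vectors $t\in R^n$ for which $D^p(\sum t_if_i)(x)$ exists form a proper subspace. By Fubini's theorem, $\sum t_if_i$ has the required property for almost every $t$. □

## 5. High-Order Subdifferentials and Optimality Conditions on a Null Set

We now determine how much of the subdifferential a null set can recover. We use the convention $\sup\emptyset=-\infty$.

**Theorem 12.** *For $\sigma\in\mathcal S$, the following are equivalent.*

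*(i) There is a null set $E$ such that, for all admissible $f\in C^{k,1}(R^n)$ and all $x\in R^n$,*
$$\sup_{A\in\partial_E^{k+1}f(x)}\langle\sigma,A\rangle=\max_{A\in\partial^{k+1}f(x)}\langle\sigma,A\rangle.\tag{18}$$

*(ii) The set $E=N$ has this property.*

*(iii) $\kappa<n$ and $\sigma\in\Sigma$.*

*Proof.* If (iii) holds, apply (5) with $\Omega=B(x,r)$ and let $r\to0$. This gives (ii), which implies (i).

Assume (i). If $\kappa\ge n$, Theorem 10 gives an $f$ with $\partial_E^pf\equiv\emptyset$, contrary to (18). If $\sigma\notin\Sigma$, take $f=-h$, where $h$ comes from Lemma 5 with $G=R^n$ and a small constant $\eta$. The left side of (18) is then at most $-1+|\sigma|\eta$ everywhere. Since $|D^kf|\le\eta$, the mean of $D^pf$ over a unit cube is $O(\eta)$. So the right side is at least $-c\eta$ at some point. For small $\eta$, this again contradicts (18). □

In the rest of this section, $\mathcal L=0$.

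**Corollary 13.** *There is a null set $E$ with $\partial_E^{k+1}f=\partial^{k+1}f$ for all $C^{k,1}$ functions $f$ from $R^n$ to $R^m$ if and only if $m<n$ and $k$ is even.*

*Proof.* A compact convex set is determined by its support function. Combine Theorem 12 with Lemma 1(c). □

The sufficient conditions of [2] use positive definite forms, and so concern odd $k$. Although no fixed null set then determines all subdifferentials, $N$ still carries the information that these conditions need.

Let $C\subset R^m$ be a closed convex cone with nonempty interior and dual cone $C^+$. As in [2], $\partial^{k+1}f$ is *positively definite at $\bar x$* if $A(u^{k+1})\in\operatorname{int}C$ for all $A\in\partial^{k+1}f(\bar x)$ and $u\ne0$.

**Corollary 14.** *Let $m<n$ and let $f$ be a $C^{k,1}$ function from $R^n$ to $R^m$. For all $x,u\in R^n$,*
$$\partial_N^{k+1}f(x)(u^{k+1})=\partial^{k+1}f(x)(u^{k+1}),\tag{19}$$
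$$f(x+u)-\sum_{i=0}^k\frac1{i!}D^if(x)(u^i)\in\frac1{(k+1)!}\operatorname{clco}\bigcup_{0<t<1}\partial_N^{k+1}f(x+tu)(u^{k+1}).\tag{20}$$
*In particular, $\partial^{k+1}f$ is positively definite at $\bar x$ if and only if $A(u^{k+1})\in\operatorname{int}C$ for all $A\in\partial_N^{k+1}f(\bar x)$ and $u\ne0$.*

*Proof.* Since $n\ge2$, there is a unit vector orthogonal to $u$. It is a root of $y\otimes u^p$ for every $y\in R^m$. By Theorem 12, the two compact convex sets in (19) have the same support function, so they are equal. Formula (20) with $\partial^{k+1}$ in place of $\partial_N^{k+1}$ is [2, Theorem 2]. The remaining assertions therefore follow from (19). □

Scalarization gives an optimality condition for any number of objectives.

**Corollary 15.** *Let $n\ge2$, let $k$ be odd, and let $f$ be a $C^{k,1}$ function from $R^n$ to $R^m$. Let $c^*\in C^+$ with $|c^*|=1$, and put $\phi=\langle c^*,f\rangle$. Suppose that $D^i\phi(\bar x)=0$ for $1\le i\le k$. Suppose also that, for some $\beta,\delta>0$,*
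$$D^{k+1}\phi(z)(u^{k+1})\ge\beta|u|^{k+1}\qquad(u\in R^n)$$
*at every $z\in N\cap B(\bar x,\delta)$ where this derivative exists. Then*
$$\operatorname{dist}(f(x)-f(\bar x),-C)\ge\frac{\beta}{(k+1)!}|x-\bar x|^{k+1}\qquad\text{for all }x\in B(\bar x,\delta).$$
*In particular, $\bar x$ is a sharp local Pareto solution of the problem of minimizing $f$ with respect to $C$.*

*Proof.* By (20) applied to $\phi$, we have $\phi(x)-\phi(\bar x)\ge\beta|x-\bar x|^{k+1}/(k+1)!$. For every $y\in C$,
$$\phi(x)-\phi(\bar x)\le\langle c^*,f(x)-f(\bar x)+y\rangle\le|f(x)-f(\bar x)+y|.$$
Taking the infimum over $y$ gives the conclusion. □
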